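# Contextual Bandits with Many Loss Predictors: Optimal Regret by Validating How Far to Trust Each

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study contextual bandits in which $M$ predictors announce the cost of every action before each of $T$ rounds. When the best predictor has total squared error at most $\mathcal E$, we show that the minimax regret is $\min\{\sqrt{\mathcal E}\,T^{1/4}+M,\sqrt T\}$, ignoring logarithms and the number of actions. This closes a polynomial gap left by Wei, Luo and Agarwal (2020). When $\mathcal E$ is unknown we determine the whole trade-off: among learners with regret $B\in[M,\sqrt T]$ under exact predictions, the optimal regret at error $\mathcal E$ is $B+\min\{\mathcal E^{2/3}(T/B)^{1/3},T/B\}$. Both rates are attained against adaptive adversaries, and by an oracle-efficient algorithm on i.i.d. data.

## 1 Introduction

A recommendation service usually owns several models of its users, built from editors' labels, old logs or simulators. Each model prices every action at no cost, and each may be wrong. Live traffic is reliable, but reveals only the cost of the action taken. The service must decide which model to trust, and how far, while it learns a policy.

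Wei et al. (2020) formalized this as contextual bandit (CB) learning with loss predictors. For one predictor of known error $\mathcal E\le\sqrt T$, they found the optimal regret $\sqrt{\mathcal E}\,T^{1/4}$. Two questions remained.

- With $M$ predictors (their question Q3), their lower bound *adds* $M$, whereas their upper bounds *multiply* by a power of $M$. Which is right?
- With unknown error, they showed that the optimal rate cannot be kept for every $\mathcal E$ at once. What can be kept?

We answer both questions. The table omits logarithms and the number of actions. Its first two rows assume $M,\mathcal E\le\sqrt T$, and the last assumes $M\le B\le\sqrt T$.

| Setting | Wei et al. (2020) | This paper (tight) |
|---|---|---|
| Known $\mathcal E$, adversarial | $\sqrt{M\mathcal E}\,T^{1/4}+M$ | $\sqrt{\mathcal E}\,T^{1/4}+M$ |
| Known $\mathcal E$, i.i.d., oracle-efficient | $M^{2/3}(\mathcal ET)^{1/3}$ | $\sqrt{\mathcal E}\,T^{1/4}+M$ |
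| Unknown $\mathcal E$ | $B+\sqrt{\mathcal ET/B}$, only for $M=1$ | $B+\min\{\mathcal E^{2/3}(T/B)^{1/3},T/B\}$ |

Thus predictors help as soon as $M+\mathcal E\ll\sqrt T$, where the earlier bounds needed $M\mathcal E\ll\sqrt T$. At $M=\mathcal E=T^{1/4}$, the regret falls from $T^{1/2}$ to $T^{3/8}$.

Our starting point is an idea that Zhang et al. (2019) used to warm-start a CB learner from biased supervised data. They lay out a grid of trust levels for the biased source and train one learner per level on a common bandit log. They then choose among the levels by validation on the reliable source, at a price that does not depend on the size of the policy class.

We apply this to predictors, taking a trust level to be a radius around the prediction. The new difficulty is that validation must now cost far less than $\sqrt T$. We meet it by disqualifying a predictor only for errors seen on rarely sampled rounds. An accurate predictor is seldom caught on such rounds, so logarithmically many observations suffice to reject one.

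**Relation to prior work.** The closest work is Wei et al. (2020), and we know of no later improvement of its bounds. Several predictors are much easier to combine without contexts or with full information (Rakhlin and Sridharan, 2013; Cutkosky, 2019; Bhaskara et al., 2020). Recent oracle-efficient CB algorithms for adversarial costs (Banihashem and Hajiaghayi, 2026) target the worst-case rate and do not use predictors.

We borrow several tools. Action remapping, and the type of instance in our lower bounds, come from Wei et al. Shrinking the cost range with guaranteed interval estimates is due to Cesa-Bianchi and Shamir (2018). Our first algorithm uses Exp4 (Auer et al., 2002), implicit exploration (Kocák et al., 2014; Neu, 2015), optimistic updates (Rakhlin and Sridharan, 2013), and an entropy with one learning rate per expert (Bubeck et al., 2017; Chen et al., 2021). Our second uses halving (Littlestone, 1988) and sampling by disagreement (Beygelzimer et al., 2009). The endpoint $B$ versus $T/B$ of our trade-off parallels the frontier of Lattimore (2015) for multi-armed bandits.

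## 2 Notation and Problem Specification

Write $[n]=\{1,\dots,n\}$, $z_+=\max\{z,0\}$, and $I(\cdot)$ for an indicator. There are $K\ge2$ actions, $T\ge3$ rounds, and a class $\Pi$ of at most $N$ policies $\pi:\mathcal X\to[K]$, where $N\ge2$. We put $d=K\ln N$ and assume $d\le T$. The symbols $\tilde O,\tilde\Omega$ hide polylogarithmic factors in $K,M,T$. They never hide $\ln N$.

**Interaction:** In round $t$ the environment chooses a context $x_t$, costs $c_t\in[0,1]^K$ and predictions $m_t^1,\dots,m_t^M\in[0,1]^K$. The learner sees the context and the predictions, plays $a_t$, and observes $c_t(a_t)$.

In the *adversarial setting* the environment's choices may depend on all earlier rounds. In the *stochastic setting* the tuples $(x_t,c_t,m_t^1,\dots,m_t^M)$ are i.i.d. The regret and the error of the best predictor are

$$\mathrm{Reg}=\max_{\pi\in\Pi}\mathbb E\sum_{t=1}^T\big(c_t(a_t)-c_t(\pi(x_t))\big),\qquad \mathcal E_p=\min_{j\in[M]}\mathbb E\sum_{t=1}^T\|c_t-m_t^j\|_p^2 .$$

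Wei et al. use $p=\infty$. We also use $p=2$, and note that $\mathcal E_\infty\le\mathcal E_2\le K\mathcal E_\infty$. Two functions will describe the cost of learning with a known error and the cost of adapting to it:

$$U(\mathcal E)=\min\big\{\sqrt{\mathcal E}\,(dT)^{1/4},\sqrt{dT}\big\},\qquad A_B(\mathcal E)=\min\big\{\mathcal E^{2/3}(KT/B)^{1/3},\,KT/B\big\}.$$

Our analysis uses a finer measure of accuracy, which the algorithms do not need to know.

**Definition 1.** The *excess errors* of predictor $j$ at radius $\sigma\in[0,1]$ are

$$\Delta_j(\sigma)=\sum_t\big(\|c_t-m_t^j\|_\infty-\sigma\big)_+,\qquad \Delta'_j(\sigma)=\mathbb E\sum_{t,a}\big(|c_t(a)-m^j_t(a)|-\sigma\big)_+.$$

Both vanish at $\sigma=1$. Our default grid of radii is $\Lambda_T=\{2^{-k}:0\le k\le\lceil\log_2T\rceil\}$.

We next say what it means to trust a prediction $m$ of the costs $c$ to radius $\sigma$. Let $v=\min_am(a)$ and define:

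- the *remapping* $\phi(a)$, equal to $a$ if $m(a)\le v+2\sigma$, and to the first minimizer of $m$ otherwise;
- the *clipped cost* $\tilde c(a)$, the projection of $c(a)$ onto $[m(a)-\sigma,m(a)+\sigma]$;
- the *floor* $b=v-\sigma$ and the *residual* $r(a)=\tilde c(a)-b$;
- the *overshoot* $u(a)=(c(a)-m(a)-\sigma)_+$;
- the *threshold* $\lambda(a)=\min\{m(a)-\sigma,\,v+\sigma\}$.

**Lemma 1.** For every action $a$:

1. $r(a)\ge0$ and $r(\phi(a))\le4\sigma$.
2. $c(a)\le\tilde c(a)+u(a)$.
3. $\tilde c(\phi(a))-c(a)\le(\lambda(a)-c(a))_+\le(|c(a)-m(a)|-\sigma)_+$.

*Proof.* Items 1 and 2 follow from the definitions, using $m(\phi(a))\le v+2\sigma$. For item 3, suppose $m(a)\le v+2\sigma$. Then $\phi(a)=a$ and $\lambda(a)=m(a)-\sigma$, so $\tilde c(a)\le\max\{c(a),\lambda(a)\}$. Otherwise $\tilde c(\phi(a))\le v+\sigma=\lambda(a)$. The last inequality holds because $\lambda(a)\le m(a)-\sigma$. ∎

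So a CB algorithm run on the residuals of one fixed pair $(j,\sigma)$ faces costs of range $4\sigma$, and the clipping adds at most $2\Delta_j(\sigma)$ to its regret. The problem is to choose the pair.

### 2.1 Failure of Simple Strategies

A learner might follow one predictor until the feedback contradicts it. If that predictor overprices the best action and is otherwise exact, it is never contradicted. The regret is then linear, even when another predictor is exact.

A learner might instead follow the most optimistic predictor whose observed error is at most $\mathcal E$. Let two actions cost $1/2$ and $1$, and suppose $M\mathcal E\le T$. Give each predictor its own block of $\mathcal E$ rounds, on which it prices the second action at $0$, and let it be exact otherwise. No predictor is ever refuted, and the regret is $M\mathcal E/2$.

Finally, one might validate on $\epsilon$-greedy exploration, as Zhang et al. do. Exploring can cost order $\epsilon T$, while order $1/\epsilon$ large errors can go unseen. These two costs sum to order $\sqrt T$ at best.

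## 3 Adversarial Setting

### 3.1 Algorithm

**Intuition of our approach.** Each *candidate* $i=(j,\sigma)$ in $\mathcal I=[M]\times\Lambda$ trains a distribution over policies on its own residuals, using the common log. A master weights the candidates by progressive validation (Blum et al., 1999), scoring each on an example before it has trained on that example.

A score has three parts. The floor is known before acting, and the residual is small. The overshoot may be large, so it can be importance-weighted only if the sampling probability is not too small. When that probability is too small, we record a *strike* instead. An accurate candidate collects only logarithmically many strikes, so any candidate with more is removed.

A subscript $t,i$ on $\phi,\tilde c,b,r,u$ refers to the prediction $m_t^j$, the costs $c_t$ and the radius $\sigma$. Let $\iota=\ln(|\mathcal I|T)$, and for $i=(j,\sigma)$ set

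$$R_i=R_\sigma=B+\frac{\sigma^2KT(\ln N+\iota)}{B},\qquad \eta_i=\frac{B}{\sigma^2KT},\qquad\theta_i=\frac{\iota}{R_i},\qquad\nu_i=\frac1{|\mathcal I|R_i}.$$

**Algorithm 1** (progressive validation with strikes).

*Input:* $B\ge1$ and a finite grid $\Lambda\subset(0,1]$ containing $1$. Start with $S_1=\mathcal I$, $Z_{0,i}=0$, and $q_{1,i}$ uniform on $\Pi$. In round $t$:

1. Let $p_{t,i}$ be the law of $\phi_{t,i}(\pi(x_t))$ for $\pi\sim q_{t,i}$.
2. Set $w_{t,i}=\nu_i\exp\big(\theta_i(\mu_t-Z_{t-1,i}-b_{t,i})\big)$ for $i\in S_t$, and $w_{t,i}=0$ otherwise. Here $\mu_t$ makes the weights sum to one. Let $p_t=\sum_iw_{t,i}p_{t,i}$.
3. Draw $i_t\sim w_t$ and play $a_t\sim p_{t,i_t}$.
4. For every $i\in\mathcal I$, abbreviate $p=p_t(a_t)$, $r=r_{t,i}(a_t)$, $u=u_{t,i}(a_t)$, and do the following.
   - *Train.* Let $\hat r_{t,i}(\pi)=\frac rp\,I(\phi_{t,i}(\pi(x_t))=a_t)$ and $q_{t+1,i}(\pi)\propto q_{t,i}(\pi)/(1+\eta_i\hat r_{t,i}(\pi))$.
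   - *Validate.* Set $Z_{t,i}=Z_{t-1,i}+b_{t,i}+g_{t,i}+5\hat u_{t,i}$, where
   $$g_{t,i}=\frac{p_{t,i}(a_t)\,r}{p+\eta_ir},\qquad \hat u_{t,i}=\begin{cases}u\,p_{t,i}(a_t)/p&\text{if }5\theta_iu\le p,\\ u/w_{t,i}&\text{if }i=i_t\text{ and }p<5\theta_iu\le w_{t,i},\\0&\text{otherwise.}\end{cases}$$
   - *Strike.* If $i=i_t$ and $\max\{p,w_{t,i}\}<5\theta_iu$, give $i$ a strike.
5. Let $S_{t+1}$ be the set of candidates with at most $11\iota$ strikes.

Candidates of radius $1$ have no overshoot, so $S_t$ is never empty. The next theorem is proved in Appendix B.

**Theorem 1.** Let $R^*=\min\{R_\sigma:(j,\sigma)\in\mathcal I,\ \Delta_j(\sigma)\le R_\sigma\}$. In the adversarial setting, Algorithm 1 satisfies

$$\mathrm{Reg}\le 32B+15\,\mathbb E R^*+\min\Big\{12\iota M|\Lambda|,\ \frac{5\iota KT}{B}\Big\}+46 .$$

The first term pays for exploration, jointly for all candidates. The second is the budget of the best candidate in hindsight. The third counts strikes. It is the only term in which $M$ appears outside a logarithm, and it involves neither the error nor $N$.

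**Unknown error:** Optimizing the radius in the analysis gives the following bound (see Appendix D).

**Corollary 1.** With $\Lambda=\Lambda_T$ and any $B\ge\min\{M,\sqrt{KT}\}$, Algorithm 1 has

$$\mathrm{Reg}=\tilde O\Big(B+\min\big\{\mathcal E_\infty^{2/3}(dT/B)^{1/3},\ dT/B\big\}\Big).$$

The minimum is at most $\sqrt{\mathcal E_\infty dT/B}$. So even for one predictor this improves the bound $\tilde O(B+d\sqrt{\mathcal E_\infty T/B})$ of Wei et al. (2020, Theorem 5). At $B=T^{1/3}$, the worst-case guarantee falls from $T^{5/6}$ to $T^{2/3}$.

**Known error:** Given a bound $\mathcal E\ge\mathcal E_\infty$, take $B=U(\mathcal E)+\min\{M,\sqrt{KT}\}$. The minimum in Corollary 1 is then at most $U(\mathcal E)$, so

$$\mathrm{Reg}=\tilde O\big(U(\mathcal E)+\min\{M,\sqrt{KT}\}\big).\tag{1}$$

For a single predictor, this also improves the factor $d^{1/2}$ in Wei et al. (2020, Theorem 4) to $d^{1/4}$.

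## 4 Stochastic Setting

Algorithm 1 enumerates $\Pi$. For i.i.d. data we give an algorithm that accesses $\Pi$ only through a cost-sensitive classification oracle. It calls the following *base learner*.

**Fact** (Agarwal et al., 2014, Theorem 2 and Lemma 2). For each $\delta\in(0,1)$ there is a CB algorithm with the following property. On i.i.d. pairs $(x_t,f_t)$ with costs $f_t\in[0,1]^K$, for each $n$, with probability at least $1-\delta$,

$$\sum_{t\le n}\big(f_t(a_t)-f_t(\pi_f(x_t))\big)=O\big(\sqrt{Kn\ln(nN/\delta)}+K\ln(nN/\delta)\big).$$

Here $\pi_f$ minimizes $\mathbb Ef(\pi(x))$ over $\Pi$. The algorithm makes $\tilde O(\sqrt{Kn})$ oracle calls.

The base learner needs i.i.d. input, so we work in epochs and keep validation rounds apart from training rounds. In each epoch we trust the median of the surviving predictors, at the smallest radius that still has survivors.

By Lemma 1, this can fail in two ways: the action we play may overshoot, or some action may cost less than its threshold. An *audit* checks the first. A *challenge* checks the second, with probability proportional to the advantage that some survivor claims for the action.

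Fix $\Lambda=\Lambda_T$, and let

$$Q_\sigma=B+\sigma\sqrt{dT}+\sigma^2KT/B,\qquad \tau=2(|\Lambda|+1)+\ln T.$$

**Algorithm 2** (median with audits and challenges).

*Input:* $B\ge6K|\Lambda|$. Each pair $(j,\sigma)$ holds a charge, initially zero. At all times, $S_\sigma$ is the set of $j$ for which $(j,\sigma)$ has charge at most $\tau$.

To start an epoch, freeze $s=\min\{\sigma\in\Lambda:S_\sigma\ne\emptyset\}$ and $J=S_s$, and launch a fresh base learner with $\delta=T^{-2}$. The epoch lasts while $|S_s|>\frac34|J|$. In round $t$:

1. Let $\bar m_t$ be the coordinatewise lower median of $(m_t^j)_{j\in J}$. Define $v_t,\phi_t,\tilde c_t,r_t,\lambda_t$ from $\bar m_t$ at radius $s$.
2. Obtain the base learner's action $a_t^0$ on $x_t$, and let $a_t'=\phi_t(a_t^0)$.
3. Form a list of *tests* $(\sigma,a,\gamma)$. It contains the audit $(s,a_t',1)$. It also contains a challenge $(\sigma,a,\gamma_t(\sigma,a))$ for each $\sigma$ with $S_\sigma\neq\emptyset$ and each $a$ such that
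$$\gamma_t(\sigma,a):=\Big(\lambda_t(a)+\sigma-\min_{j\in S_\sigma}m_t^j(a)\Big)_+>0 .$$
4. Toss a fair coin $V_t\in\{0,1\}$. If $V_t=1$, select at most one test, giving $(\sigma,a,\gamma)$ probability $2\gamma/Q_\sigma$.
5. If no test is selected, play $a_t'$. If $(\sigma,a,\gamma)$ is selected, play $a$. Then, for every $\sigma'\le\sigma$ in $\Lambda$ and every $j\in S_{\sigma'}$, charge $(j,\sigma')$ the amount
$$\min\big\{1,\ (|m_t^j(a)-c_t(a)|-\sigma')_+/\gamma\big\}.$$
6. Report the cost $(1-V_t)\,r_t(a_t')/(4s)$ to the base learner.

Pairs of radius $1$ are never charged, so $s$ exists. Since $\gamma\le2$, the probabilities in step 4 sum to at most $(4K|\Lambda|+2)/B\le1$. The reported cost is observable because $a_t=a_t'$ when $V_t=0$.

**Theorem 2.** In the stochastic setting, let $(j^*,\sigma^*)\in[M]\times\Lambda$ satisfy $\Delta'_{j^*}(\sigma^*)\le Q_{\sigma^*}$. Then Algorithm 2 has

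$$\mathrm{Reg}=O\big((M+Q_{\sigma^*}\ln(2M))\ln^2T\big).$$

It makes $\tilde O(\sqrt{KT})$ oracle calls, and spends $O(MK\ln T)$ time per round outside the base learner.

The proof is in Appendix C, and Appendix D derives the following consequence.

**Corollary 2.** For every $B\ge6K|\Lambda_T|$, Algorithm 2 has

$$\mathrm{Reg}=\tilde O\big(M+U(\mathcal E_2)+B+A_B(\mathcal E_2)\big).$$

The first two terms are paid even by a learner who knows the error. The last two are the price of not knowing it. As in the bounds of Zhang et al., this price is free of $\ln N$.

**Known error:** Given $\mathcal E\ge\mathcal E_2$, the choice $B=U(\mathcal E)+6K|\Lambda_T|$ yields regret $\tilde O(U(\mathcal E)+M+K)$.

## 5 Lower Bounds

For a given algorithm, let $\rho(\mathcal E)$ be the supremum of its regret over stochastic instances with $\mathcal E_2\le\mathcal E$. These instances also have $\mathcal E_\infty\le\mathcal E$, so the bounds below apply to both settings and both norms.

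**Theorem 3.** Suppose $KT\le N$ and $16d\le T$. There is a class of at most $N$ policies on which every algorithm satisfies the following, for all $\mathcal E\geq0$.

- (a) $\rho(\mathcal E)=\Omega\big(U(\mathcal E)/\sqrt{\ln(KT)}\big)$.
- (b) If $M\ge4$, then $\rho(0)\ge\min\{M,\sqrt{KT}\}/256$.
- (c) If $B\ge\max\{\rho(0),K\}$ and $A_B(\mathcal E)\ge4B$, then $\rho(\mathcal E)\ge A_B(\mathcal E)/288$.

The proof is in Appendix E. Up to logarithms, Wei et al. proved (a) with $K$ in place of $d$, and (b) for $M\le\sqrt T$. Part (c) is the sharp form of their impossibility result for unknown error.

**Known error:** By (a) and (b), the rate (1) is minimax optimal in $\mathcal E,T,M,K$ and $\ln N$ simultaneously, up to the logarithms in $\tilde O$ and an additive constant.

**Unknown error:** Take any algorithm for this class and put $B=\max\{\rho(0),K\}$. Since $\rho$ is nondecreasing, the three parts give

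$$\rho(\mathcal E)+K=\tilde\Omega\big(\min\{M,\sqrt{KT}\}+U(\mathcal E)+B+A_B(\mathcal E)\big)\quad\text{for all }\mathcal E .$$

If $M\le\sqrt{KT}$, Algorithm 2 with parameter $\max\{B,6K|\Lambda_T|\}$ therefore has regret $\tilde O(\rho(\mathcal E_2)+K)$ on every stochastic instance. One value of its parameter thus matches the given algorithm at all error levels at once. Algorithm 1 does the same for adversarial data and $\mathcal E_\infty$, within a further factor $\ln N$.

## 6 Discussion and Future Work

An additional predictor costs a CB learner only polylogarithmic additive regret. An unknown error costs the trade-off between $B$ and $A_B$.

Some finer questions remain. For unknown $\mathcal E_\infty$ in the adversarial setting, our bounds differ by up to a factor $\ln N$. The oracle-efficient guarantee is sharp for $\mathcal E_2$, but converting it to $\mathcal E_\infty$ loses a power of $K$. Our bounds hold in expectation, and we have not optimized their logarithms. It would also be useful to replace $M$ by a complexity measure that covers infinite classes of predictors.

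## A Concentration Inequality

**Lemma 2.** Let $X_1,\dots,X_T\in[0,1]$ be adapted to a filtration $(\mathcal F_t)$, and let $y>0$. With probability at least $1-e^{-y}$,
$$\sum_tX_t\le2\sum_t\mathbb E[X_t\mid\mathcal F_{t-1}]+y.$$

*Proof.* On $[0,1]$ we have $e^x\le1+2x$. Hence $\exp\sum_{k\le t}(X_k-2\mathbb E[X_k\mid\mathcal F_{k-1}])$ is a supermartingale. Apply Markov's inequality. ∎

## B Proof of Theorem 1

Let $\mathbb E_t$ and $\mathbb P_t$ condition on all earlier rounds and on the environment's choices in round $t$. For $i=(j,\sigma)$, write $\xi_{t,i}=(\|c_t-m_t^j\|_\infty-\sigma)_+$ and $\Delta_i=\sum_t\xi_{t,i}$. Let $L^*=\min_\pi\sum_tc_t(\pi(x_t))$. Define

$$y_{t,i}=g_{t,i}+5\hat u_{t,i},\qquad\Gamma_t=\sum_iw_{t,i}\Big(b_{t,i}+\frac{1-e^{-\theta_iy_{t,i}}}{\theta_i}\Big).$$

The definitions give

$$\theta_i\le\eta_i,\qquad \eta_ig_{t,i}\le1,\qquad 5\theta_i\hat u_{t,i}\le1,\qquad u_{t,i}(a)\le\xi_{t,i}\le1.\tag{2}$$

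The pair $(i_t,a_t)$ equals $(i,a)$ with probability $w_{t,i}p_{t,i}(a)$. Therefore

$$\mathbb E_t\hat u_{t,i}\le\sum_ap_{t,i}(a)\,u_{t,i}(a)\,I\big(5\theta_iu_{t,i}(a)\le\max\{p_t(a),w_{t,i}\}\big)\le\xi_{t,i}.\tag{3}$$

The first inequality is an equality for $i\in S_t$, because then $p_{t,i}(a)>0$ implies $p_t(a)>0$.

Finally, $b_{t,i}\le1$, $\sum_iw_{t,i}g_{t,i}\le4$ by Lemma 1, and $\sum_iw_{t,i}\hat u_{t,i}\le2$. So $\Gamma_t\le15$ always.

*Proof of Theorem 1.* Lemma 3 below gives

$$\mathrm{Reg}\le\mathbb E\Big[\sum_t\Gamma_t-L^*\Big]+32B+\mathbb E[\text{number of strikes}].$$

Each candidate receives at most $11\iota+1\le12\iota$ strikes. A strike also requires $p_t(a_t)<5\iota/B$, which has conditional probability at most $5\iota K/B$. These two facts give the minimum in the theorem.

With probability at least $1-3|\mathcal I|e^{-\iota}=1-3/T$, Lemma 5 below holds for all candidates. On that event, let $i$ attain $R^*$, so that $\Delta_i\le R_i$. Then $i$ receives at most $10\theta_iR_i+\iota=11\iota$ strikes, and is never removed.

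If $R_i\le T$, then $\ln(|\mathcal I|R_i)\le\iota$, and Lemmas 4 and 5 give

$$\sum_t\Gamma_t-L^*\le11\Delta_i+3R_i+R_i+1\le15R^*+1 .$$

If $R_i>T$, the same bound follows from $\Gamma_t\le15$. The complementary event contributes at most $(3/T)\cdot15T=45$ to the expectation. ∎

The first lemma compares the learner's cost with $\Gamma_t$.

**Lemma 3.** $\mathbb E_tc_t(a_t)\le\mathbb E_t\Gamma_t+32B/T+\mathbb P_t(\text{a strike occurs in round }t)$.

*Proof.* Drop the subscript $t$ and fix $i\in S_t$. We use $1-e^{-x}\ge x/(1+x)$ for $x\ge0$, and $1-e^{-x}\ge(1-e^{-1})x$ on $[0,1]$. By (2) and $5e^{-1}(1-e^{-1})\ge1$,

$$\frac{1-e^{-\theta_iy_i}}{\theta_i}=\frac{1-e^{-\theta_ig_i}}{\theta_i}+e^{-\theta_ig_i}\,\frac{1-e^{-5\theta_i\hat u_i}}{\theta_i}\ge\frac{p_i(a_t)r_i(a_t)}{p(a_t)+2\eta_ir_i(a_t)}+\hat u_i .$$

On the support of $p_i$, Lemma 1 gives $2\eta_ir_i(a)^2\le32B/(KT)$. Summing over that support, the expectation of the last fraction is at least

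$$\sum_ap_i(a)r_i(a)\Big(1-\frac{2\eta_ir_i(a)}{p(a)}\Big)\ge\sum_ap_i(a)r_i(a)-\frac{32B}{KT}\sum_a\frac{p_i(a)}{p(a)} .$$

Average over $i$ with weights $w_i$. Since $\sum_iw_ip_i(a)=p(a)$, the subtracted terms total at most $32B/T$.

Equality in (3), together with $u_i\le1$, gives

$$\sum_iw_i\,\mathbb E_t\hat u_i\ge\sum_{i,a}w_ip_i(a)u_i(a)-\mathbb P_t(\text{strike}).$$

The claim follows from $c(a)\le b_i+r_i(a)+u_i(a)$. ∎

The next lemma is the guarantee of the master.

**Lemma 4.** For every $i\in S_T$, we have $\sum_t\Gamma_t\le Z_{T,i}+\ln(|\mathcal I|R_i)/\theta_i+1$.

*Proof.* Define

$$D(w,w')=\sum_k\frac1{\theta_k}\Big(w_k\ln\frac{w_k}{w'_k}-w_k+w'_k\Big)\ge0.$$

Let $F_t$ be the minimum of $\langle w,Z_t\rangle+D(w,\nu)$ over distributions $w$ supported on $S_t$, with $S_0=\mathcal I$. Thus $F_0\ge0$.

Put $\Phi(w)=\langle w,Z_{t-1}+b_t\rangle+D(w,\nu)$. By step 2, the partial derivatives of $\Phi$ at $w_t$ equal $\mu_t$ in all coordinates of $S_t$. So $\Phi(w)=\Phi(w_t)+D(w,w_t)$ for every distribution $w$ on $S_t$.

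Over all nonnegative vectors supported on $S_t$, the function $\langle w,y_t\rangle+D(w,w_t)$ is minimized at $w_k=w_{t,k}e^{-\theta_ky_{t,k}}$. Hence

$$F_t\ge\Phi(w_t)+\sum_kw_{t,k}\frac{1-e^{-\theta_ky_{t,k}}}{\theta_k}\ge F_{t-1}+\Gamma_t,$$

where the last step uses $S_t\subseteq S_{t-1}$.

Evaluating at the point mass on $i$ gives $F_T\le Z_{T,i}+\ln(1/\nu_i)/\theta_i+\sum_k\nu_k/\theta_k$. The last sum equals $1/\iota\le1$. ∎

The last lemma shows that an accurate candidate scores well, whichever candidates collected the data.

**Lemma 5.** Fix $i\in\mathcal I$. With probability at least $1-3e^{-\iota}$, we have $Z_{T,i}\le L^*+11\Delta_i+3R_i$, and $i$ receives at most $10\theta_i\Delta_i+\iota$ strikes.

*Proof.* Drop the subscript $i$. The normalizer in the training step is

$$\sum_\pi \frac{q_t(\pi)}{1+\eta\hat r_t(\pi)}=1-\eta g_t\le e^{-\eta g_t}.$$

Since $q_{T+1}(\pi)\le1$, every $\pi$ satisfies

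$$\eta\sum_tg_t\le\ln N+\sum_t\ln(1+\eta\hat r_t(\pi)).$$

Write $r_t^\pi=r_t(\phi_t(\pi(x_t)))$. We have $\mathbb E_t\hat r_t(\pi)\le r_t^\pi$, so $\prod_{k\le t}(1+\eta\hat r_k(\pi))e^{-\eta r_k^\pi}$ is a nonnegative supermartingale. By Markov's inequality and a union bound, with probability at least $1-e^{-\iota}$, all $\pi$ satisfy

$$\sum_tg_t\le\sum_tr_t^\pi+\frac{2\ln N+\iota}{\eta}\le\sum_tr_t^\pi+2R.$$

Lemma 1 gives $b_t+r_t^\pi\le c_t(\pi(x_t))+\xi_t$. Hence $\sum_t(b_t+g_t)\le L^*+\Delta+2R$.

Next, apply Lemma 2 to $5\theta\hat u_t$, using (2) and (3). With probability at least $1-e^{-\iota}$, we get $5\sum_t\hat u_t\le10\Delta+R$. Adding the two bounds proves the first claim.

A strike in round $t$ requires both $i_t=i$ and $w_{t,i}<5\theta\xi_t$. Its conditional probability is therefore at most $5\theta\xi_t$. Lemma 2 applied to the strike indicators proves the second claim. ∎

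## C Proof of Theorem 2

Write $Q^*=Q_{\sigma^*}$. Fix $\pi^*\in\Pi$ and let $a_t^*=\pi^*(x_t)$. Define

$$\chi_t^*(a)=(|m_t^{j^*}(a)-c_t(a)|-\sigma^*)_+,\qquad\bar\chi_t(a)=(|\bar m_t(a)-c_t(a)|-s)_+ .$$

Counting the coin, a listed test $(\sigma,a,\gamma)$ is selected with probability $\gamma/Q_\sigma$. Every test has $\sigma\ge s$. If such a test is selected in round $t$, let $h_t=\min\{1,\bar\chi_t(a)/\gamma\}$, the charge that the median would receive. Otherwise let $h_t=0$.

Let $\mathcal T$ be the set of rounds at whose start $j^*\in S_{\sigma^*}$. It is an initial segment of $[T]$, and membership of $t$ is decided before round $t$. On $\mathcal T$ we have $s\le\sigma^*$. Finally, let $P=|\Lambda|(1+\log_{4/3}M)$.

*Proof of Theorem 2.* By Lemma 6 below, rounds outside $\mathcal T$ contribute at most $1$ to the regret. For $t\in\mathcal T$, split $c_t(a_t)-c_t(a_t^*)$ into three terms:

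$$\underbrace{c_t(a_t)-\tilde c_t(a_t')}_{\mathrm{I}}\ +\ \underbrace{r_t(a_t')-r_t(\phi_t(a_t^*))}_{\mathrm{II}}\ +\ \underbrace{\tilde c_t(\phi_t(a_t^*))-c_t(a_t^*)}_{\mathrm{III}}.$$

*Term I when a challenge is selected.* Let the challenge be $(\sigma,a,\gamma)$, and let $j\in S_\sigma$ attain the minimum in step 3. Then $m_t^j(a)=\lambda_t(a)+\sigma-\gamma$. With $\chi=(|m_t^j(a)-c_t(a)|-\sigma)_+$,

$$c_t(a)\le m_t^j(a)+\sigma+\chi\le v_t+s+2\sigma-\gamma+\chi.$$

Since $\tilde c_t(a_t')\ge v_t-s$, term I is at most $4\sigma-\gamma+\chi$.

The part $4\sigma-\gamma$ contributes in expectation at most

$$\sum_{\text{challenges}}\frac{\gamma(4\sigma-\gamma)}{Q_\sigma}\le\sum_{\sigma,a}\frac{4\sigma^2}{Q_\sigma}\le\frac{4|\Lambda|B}T$$

per round. Because $\chi\le1$ and $\gamma\le2$, the part $\chi$ is at most twice the amount charged to $(j,\sigma)$ in this round. No pair ever holds more than $\tau+1$. So the total contribution is at most $4|\Lambda|B+2M|\Lambda|(\tau+1)$.

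*Term I otherwise, and term III.* If no challenge is selected, then $a_t=a_t'$, and term I is at most $\bar\chi_t(a_t')$ by Lemma 1.

By the same lemma, term III is at most $(\lambda_t(a_t^*)-c_t(a_t^*))_+\le\bar\chi_t(a_t^*)$. Let $\gamma^*=\gamma_t(\sigma^*,a_t^*)$. Since $j^*\in S_{\sigma^*}$, we also have

$$\lambda_t(a_t^*)-c_t(a_t^*)\le\lambda_t(a_t^*)-m_t^{j^*}(a_t^*)+\sigma^*+\chi_t^*(a_t^*)\le\gamma^*+\chi_t^*(a_t^*).$$

Together these contributions are therefore at most $Y_t+\chi_t^*(a_t^*)$, where

$$Y_t=\bar\chi_t(a_t')+\min\{\gamma^*,\bar\chi_t(a_t^*)\}.$$

Condition on everything before step 4, and on $c_t$. The audit contributes $\bar\chi_t(a_t')/Q_s$ to the expectation of $h_t$. If $\gamma^*>0$, the challenge $(\sigma^*,a_t^*,\gamma^*)$ contributes $\min\{\gamma^*,\bar\chi_t(a_t^*)\}/Q^*$. As $Q_s\le Q^*$, the conditional expectation of $h_t$ is at least $Y_t/Q^*$. Lemma 7 below now gives

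$$\mathbb E\sum_{t\in\mathcal T}\big(Y_t+\chi_t^*(a_t^*)\big)\le Q^*\,\mathbb E\sum_th_t+\Delta'_{j^*}(\sigma^*)\le\big(4(\tau+1)P+1\big)Q^* .$$

*Term II.* Condition on the history at the start of an epoch that meets $\mathcal T$. With $s$ and $J$ frozen, define

$$f_t(a)=(1-V_t)\,r_t(\phi_t(a))/(4s)\in[0,1].$$

The base learner receives $f_t(a_t^0)$, and the pairs $(x_t,f_t)$ of the epoch form a stopped i.i.d. sequence. Extend it to length $T$ by fresh draws.

The coin is independent of the past, the current tuple and $a_t^0$. So term II has the same expectation as $8s\,(f_t(a_t^0)-f_t(a_t^*))$. Whether a round belongs to the epoch and to $\mathcal T$ is decided before that round. By Wald's identity, replacing $\pi^*$ with the minimizer $\pi_f$ can only increase the expected sum of these differences.

Apply the Fact with a union bound over $n\le T$, and use that every partial sum is at most $T$. With probability at least $1-1/T$, all partial sums are at most $O(\sqrt{KT\ln(NT)})$. The epoch therefore contributes $O(\sigma^*\sqrt{KT\ln(NT)})=O(Q^*\sqrt{\ln T})$.

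There are at most $P$ epochs. Adding the three contributions, with $\tau,|\Lambda|=O(\ln T)$ and $P=O(\ln T\ln(2M))$, proves the regret bound. The bound on $P$ also gives the number of oracle calls. Steps 1, 3 and 5 take $O(MK|\Lambda|)$ time. ∎

**Lemma 6.** With probability at least $1-1/T$, we have $\mathcal T=[T]$.

*Proof.* Only tests with $\sigma\ge\sigma^*$ charge $(j^*,\sigma^*)$. Given the current tuple and $a_t^0$, such a test contributes at most

$$\frac\gamma{Q_\sigma}\cdot\frac{\chi_t^*(a)}\gamma\le\frac{\chi_t^*(a)}{Q^*}$$

to the expected charge. Each action occurs in at most $|\Lambda|+1$ tests. Averaging over the tuple, the expected charge given the past is at most

$$\frac{(|\Lambda|+1)\,\Delta'_{j^*}(\sigma^*)}{TQ^*}\le\frac{|\Lambda|+1}T.$$

By Lemma 2, the total charge is at most $\tau$ with probability at least $1-1/T$. ∎

**Lemma 7.** There are at most $P$ epochs, and $\sum_th_t\le4(\tau+1)P$.

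*Proof.* The radius $s$ never decreases. Between consecutive epochs with the same radius, $|J|$ shrinks to at most $3/4$ of its value. This bounds the number of epochs.

Suppose a test on action $a$ is selected. At least half of the $j\in J$ have $|m_t^j(a)-c_t(a)|\ge|\bar m_t(a)-c_t(a)|$, because $\bar m_t(a)$ is a median. More than three quarters of $J$ are still in $S_s$. So at least $|J|/4$ pairs $(j,s)$ are each charged at least $h_t$.

The pairs $(j,s)$ with $j\in J$ hold at most $|J|(\tau+1)$ in total. Hence the $h_t$ of one epoch sum to at most $4(\tau+1)$. ∎

## D Approximate Optimality of the Grid

**Lemma 8.** Let $W$ be a positive, strictly increasing function on $[0,1]$ with $W(\sigma)\le4W(\sigma/2)$. Let $\Delta$ be nonincreasing with $\Delta(1)=0$. For every $\sigma\in[0,1]$, some $\sigma'\in\Lambda_T$ satisfies

$$\Delta(\sigma')\le W(\sigma')\le\max\{W(1/T),\ 4W(\sigma)+4\Delta(\sigma)\}.$$

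*Proof.* Let $L=W(\sigma)+\Delta(\sigma)$. If $W(1)<L$, take $\sigma'=1$. Otherwise take the smallest grid point with $W(\sigma')\ge L$. Then $\sigma'\ge\sigma$, so $\Delta(\sigma')\le L\le W(\sigma')$. Either $\sigma'\le1/T$, or $\sigma'/2$ is a grid point and $W(\sigma')\le4W(\sigma'/2)<4L$. ∎

We also use the inequality $(z-\sigma)_+\le z^2/(4\sigma)$. It bounds the expected excess error of the best predictor by $\mathcal E_\infty/(4\sigma)$ or $\mathcal E_2/(4\sigma)$, respectively. If the error is zero, the excess error vanishes already at $\sigma=0$.

*Proof of Corollary 1.* Let $j$ attain $\mathcal E_\infty$, and put $\sigma=\min\{1,(\mathcal E_\infty B/(dT))^{1/3}\}$. Then $\sigma^2dT/B$ equals the minimum in the corollary, and $\mathbb E\Delta_j(\sigma)\le\sigma^2dT/(4B)$.

Apply Lemma 8 on each sample path with $W(\sigma)=R_\sigma$. Since $d\le T$, we have $R_{1/T}=\tilde O(B)$, and so $\mathbb ER^*=\tilde O(B+\sigma^2dT/B)$. The assumption on $B$ gives $\min\{M,KT/B\}\le B$. Now apply Theorem 1. ∎

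*Proof of Corollary 2.* Let $j$ attain $\mathcal E=\mathcal E_2$, and put

$$\sigma=\min\big\{1,\ \sqrt{\mathcal E}(dT)^{-1/4},\ (\mathcal EB/(KT))^{1/3}\big\}.$$

Then $Q_\sigma\le B+U(\mathcal E)+A_B(\mathcal E)$. According to which entry attains the minimum, $\Delta_j'(\sigma)$ is at most $0$, $U(\mathcal E)/4$ or $A_B(\mathcal E)/4$. Also $Q_{1/T}\le B+2$. Apply Lemma 8 with $W(\sigma)=Q_\sigma$, and then Theorem 2. ∎

## E Proof of Theorem 3

Let $G=\lfloor\ln N/\ln(KT)\rfloor\ge1$ and $n_0=\lfloor9\sqrt{T/K}\rfloor$. The hypotheses imply $16GK\le T$ and $KT\ge81$.

The contexts form an array with $G$ rows and $n_0$ columns. Let $\Pi$ consist of the policies that play action $1$ on all but at most one context of each row. Then $|\Pi|\le(n_0K)^G\le(KT)^G\le N$.

An instance draws contexts uniformly from the first $G'$ rows and the first $n$ columns. The *null costs* are $1/2$ for action $1$ and $1/2+\varepsilon$ for the other actions, where $0<\varepsilon\le1/2$. To *plant* a column–action pair in a row is to lower its cost to $1/2-\varepsilon$. Planted pairs come from a set $\mathcal Z\subseteq[n]\times\{2,\dots,K\}$ of size $H$, with at most one per row.

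Some policy in $\Pi$ is then optimal at every context, and each suboptimal play adds at least $\varepsilon$ to the regret. If every row has a planted pair, a predictor that announces the null costs has error $4\varepsilon^2T/n$ in either norm.

Let $\kappa=T/(G'n)$. A binomial variable is at least the floor of its mean with probability at least $1/2$ (Kaas and Buhrman, 1980). So if $\kappa\ge1$, any given context of the instance occurs at least $\kappa/2$ times with probability at least $1/2$.

*Proof of Theorem 3.* (a) Assume $\mathcal E>0$. Take $G'=G$, $n=\lfloor\sqrt{T/(GK)}\rfloor\ge4$, and $\mathcal Z=[n]\times\{2,\dots,K\}$. Let all predictors announce the null costs. Then $H\ge\frac14\sqrt{KT/G}$ and $\kappa\ge\sqrt{KT/G}$.

Lemma 9 below gives regret at least $\varepsilon\sqrt{GKT}/128$, while the error is at most $8\varepsilon^2\sqrt{GKT}$. Choose $\varepsilon=\min\{\frac12,\sqrt{\mathcal E/8}\,(GKT)^{-1/4}\}$ and use $GK\ge d/(2\ln(KT))$.

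(b) Take $G'=1$, $n=\lfloor\sqrt{T/K}\rfloor$, $\varepsilon=1/2$, and any $\mathcal Z$ of size $H=\min\{M,n(K-1)\}\ge4$. Let the predictors list the $H$ possible cost functions in a fixed order, with repeats if needed. One of them is exact. Since $n(K-1)\ge\sqrt{KT}/4$ and $\kappa\ge\sqrt{KT}$, Lemma 9 gives the claim.

(c) Take $G'=1$ and

$$\varepsilon=\frac12\min\Big\{1,\Big(\frac{\mathcal EB}{KT}\Big)^{1/3}\Big\},\qquad n=\Big\lceil\frac{4B}{\varepsilon(K-1)}\Big\rceil .$$

Then $\varepsilon^2KT/B=A_B(\mathcal E)/4\ge B$. Together with $B\ge K$, this gives

$$n\le\frac{9B}{\varepsilon K}\le9\sqrt{T/K}\le T.$$

Let all predictors announce the null costs. With nothing planted the error is zero, so the learner plays actions other than $1$ at most $B/\varepsilon$ times in expectation. There are $n(K-1)\ge4B/\varepsilon$ pairs, so some pair is ever played with probability at most $1/4$.

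Plant that pair. The run is unchanged until the pair is played. With probability at least $1/4$, it is never played although its context occurs at least $T/(2n)$ times. The regret is thus at least

$$\frac{\varepsilon T}{8n}\ge\frac{\varepsilon^2KT}{72B}=\frac{A_B(\mathcal E)}{288}.$$

The error is $4\varepsilon^2T/n\le\varepsilon^3KT/B\le\mathcal E$. ∎

**Lemma 9.** Suppose $H\ge4$, $\kappa\ge1$, and the predictions do not depend on the planted pairs. For every algorithm, some choice of one planted pair per row forces regret at least $G'\varepsilon\min\{H,\kappa\}/32$.

*Proof.* Plant independent uniform pairs, and fix a row. Consider a reference run with the same contexts, the same internal randomness and the same pairs in the other rows, but with nothing planted in this row. List the first $\lfloor H/4\rfloor$ distinct pairs of $\mathcal Z$ that it plays in this row, or all of them if there are fewer.

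The planted pair $z$ is independent of the list, so it avoids the list with probability at least $3/4$. With probability at least $1/4$, it avoids the list and its context occurs at least $\kappa/2$ times. Consider this event.

The true run takes the same actions as the reference run up to and including the first play of $z$. If $z$ is ever played, it is therefore preceded by at least $\lfloor H/4\rfloor\ge H/8$ suboptimal plays in this row. If it is never played, each of the at least $\kappa/2$ visits to its context is suboptimal.

The expected regret in this row is thus at least $\varepsilon\min\{H,\kappa\}/32$. Sum over the rows, and fix a choice of pairs that attains at least the average. ∎

The same bounds hold, up to constants, for deterministic sequences. If the contexts are presented cyclically, each occurs between $\kappa/2$ and $2\kappa$ times. The arguments above then apply unchanged, and the error at most doubles.
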